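# Exact CP Decomposition by Rank-1 Deflation: Convergence at Overcomplete Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflation-based canonical polyadic decomposition (DCPD) algorithm refits $R$ rank-1 terms cyclically. Da Silva, Comon and de Almeida showed that it reaches an exact decomposition if all its residuals obey a cone condition. They conjectured that it converges with high probability under some absolutely continuous measure on the tensors of rank at most $R$. We first prove this conjecture, with probability one and a fixed linear rate, for cubical tensors of every order and all $R$ up to a fraction $1-o(1)$ of the generic rank. For $n\times n\times n$ tensors we prove it for all but $O(n)$ values of $R$. Second, we show that almost every tensor is decomposed exactly once $R$ is large enough. Third, we prove convergence to the true components, with no warm start, for Gaussian factors at ranks polynomially larger than the dimension.

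## I. Introduction

The canonical polyadic (CP) decomposition writes a tensor as a sum of rank-1 terms. It can be unique even when the number of terms far exceeds the dimensions, but little is known about simple iterative methods in this overcomplete regime.

Subtracting best rank-1 approximations decomposes orthogonally decomposable tensors exactly [2], and their perturbations approximately [3]. In general, however, a subtraction may increase the rank [4]. Two-orthogonal tensors [5], [6] form a larger, but still special, class that is decomposed by successive critical rank-1 approximations. Alternating least squares converges locally under nondegeneracy or incoherence assumptions [7], [8]. For random $n\times n\times n$ tensors, the alternating rank-1 method of [9] converges locally at rank $o(n^{3/2})$, and globally, with restarts and clustering, at rank $O(n)$.

The DCPD algorithm repeats deflation cyclically. It is proved in [1, Prop. V.5] that its residual tends to zero if, in every iteration, some residual lies in a cone of fixed angle around the term being updated. This is a hypothesis on the entire trajectory, and [1] gives no set of inputs of positive measure on which convergence holds. The existence of a suitable absolutely continuous measure is left as [1, Conj. V.8].

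This paper contains three convergence results, none of which assumes anything about the trajectory. We describe them for tensors of order $N\ge3$ with all dimensions equal to $n$.

First, we prove a strong form of the conjecture for
$$R\le N^{N-2}\lfloor n/N\rfloor^{N-1}=(1-O(1/n))\,\frac{n^{N}}{N(n-1)+1}.$$
Beyond the last fraction, the parameters outnumber the entries. Hence we cover asymptotically the whole range in which the decomposition can be generically unique. For $N=3$ we also cover all $R\ge n^2/3+10n$.

Second, under *every* absolutely continuous measure on the whole tensor space, the probability of linear convergence to an exact decomposition tends to one as $R$ grows.

Third, for Gaussian factors, DCPD recovers the true terms with high probability up to rank $n^{N/2}$ if $N\ge4$, and $n^{6/5}$ if $N=3$, apart from logarithmic factors.

As in the convergence analysis of [1], the rank-1 approximations are assumed optimal. Our results therefore concern the behavior of deflation, and are not polynomial-time guarantees. By quite different means, sum-of-squares algorithms decompose random symmetric three-way tensors of rank almost $n^{3/2}$ [10].

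Sections II and III fix the notation and the problem. Section IV treats rank-1 approximation. Section V proves the first two results, and Section VI the third.

## II. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We work in $V=\mathbb K^{I_1\times\cdots\times I_N}$, where $N\ge3$ and $I_1\ge\dots\ge I_N$. Tensors are calligraphic, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the matrix operator norm, and $e_i$ are coordinate vectors. The letter $C$ denotes constants depending only on $N$.

The tensors of rank at most $R$ form a semialgebraic set $\mathscr T^{(R)}$. Absolute continuity on this set refers to the Hausdorff measure of its dimension.

The tangent space to the rank-1 tensors at $\mathcal X=x_1\otimes\cdots\otimes x_N\neq0$ is
$$\mathsf T_{\mathcal X}=\sum_{k=1}^N x_1\otimes\cdots\otimes\mathbb K^{I_k}\otimes\cdots\otimes x_N ,$$
and $P_{\mathcal X}$ is the orthogonal projector onto it. A family of nonzero rank-1 tensors is *independent* if the sum of its tangent spaces is direct, and *spanning* if this sum is $V$. Two rank-1 tensors are *two-orthogonal* if their factors are orthogonal in at least two modes. Each is then orthogonal to the tangent space of the other.

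A property is *generic* if it holds outside the zero set of a nonzero analytic function on a connected parameter manifold. Real orthonormal bases are parametrized by $SO(m)$, since signs will be immaterial. A full-rank condition that holds at one point is generic, and so is a finite conjunction of generic properties.

## III. Description of the Algorithm

Let $\phi(\mathcal Y)$ be a best rank-1 approximation of $\mathcal Y$, with any fixed measurable rule for ties. Given $\mathcal T$ and $R$, DCPD starts from $\mathcal X[r,0]=0$ and $\mathcal E=\mathcal T$. In iteration $l=1,2,\dots$ it performs, for $r=1,\dots,R$,
$$\mathcal Y\leftarrow\mathcal X[r,l-1]+\mathcal E,\qquad \mathcal X[r,l]\leftarrow\phi(\mathcal Y),\qquad \mathcal E\leftarrow\mathcal Y-\mathcal X[r,l].$$
Let $Z_l$ be the norm of the residual $\mathcal E$ after iteration $l$. No step increases $\|\mathcal E\|$, so each term moves by at most $2Z_{l-1}$ in iteration $l\geq 2$.

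Following [1], let $F_L[\beta]$ be the probability that $Z_l\le\sin(\beta)Z_{l-1}$ for $2\le l\le L$. The conjecture asks for an absolutely continuous measure on $\mathscr T^{(R)}$ under which $F_L[\beta]$ is arbitrarily close to one while $\sin(\beta)^{L-1}\to0$. There, the angle may depend on $L$.

We call $R$ *admissible* if there are an absolutely continuous probability measure on $\mathscr T^{(R)}$ and a single $\beta\in(0,\pi/2)$ such that
$$F_L[\beta]=1\quad\text{for all }L>1 .$$
The conjecture holds for every admissible $R$. Moreover, the movements of the terms are then summable, so the terms themselves converge to an exact decomposition.

## IV. Rank-1 Approximation

We begin with the local geometry of one step.

**Lemma IV.1.** *If $\mathcal X\ne0$ and $\mathcal X'$ have rank at most one, then*
$$\|(I-P_{\mathcal X})(\mathcal X'-\mathcal X)\|\le C\|\mathcal X'-\mathcal X\|^2/\|\mathcal X\|.\tag{1}$$
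*If $\mathcal X'=\phi(\mathcal X+\mathcal E)\neq0$, the new residual is*
$$\mathcal X+\mathcal E-\mathcal X'=(I-P_{\mathcal X'})\mathcal E+O(\|\mathcal E\|^2/\|\mathcal X'\|).\tag{2}$$

*Proof.* Scale so that $\mathcal X=\bigotimes x_k$ with unit factors, and put $\delta=\|\mathcal X'-\mathcal X\|$. Inequality (1) is trivial if $\delta>1/2$. Otherwise, projecting on $\mathcal X$ and on the remaining tangent directions gives
$$\mathcal X'=\mu\bigotimes_k(x_k+h_k),\qquad |\mu-1|\le\delta,\quad h_k\perp x_k,\quad\|h_k\|\le2\delta. \tag{3}$$
Expanding the product proves (1).

For (2), optimality gives $P_{\mathcal X'}(\mathcal X+\mathcal E-\mathcal X')=0$ and $\|\mathcal X'-\mathcal X\|\le2\|\mathcal E\|$. Apply (1) at $\mathcal X'$. ∎

Call $(\mathcal A_1,\dots,\mathcal A_k)$ *greedy* if each $\mathcal A_r$ is the unique best rank-1 approximation of $\mathcal A_r+\dots+\mathcal A_k$. We build such families from *stages* of two kinds:

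- a nonzero rank-1 tensor, which is its own only term;
- for $N=3$, the product of a unit vector in one mode with a matrix having distinct nonzero singular values in the other two. Its terms are those of the singular value decomposition, in decreasing order.

**Lemma IV.2.** *Suppose that each of the stages $\mathcal S_1,\dots,\mathcal S_h$ is orthogonal to the tangent spaces of all terms of earlier stages. For small $\tau>0$, the terms of $\tau\mathcal S_1,\tau^2\mathcal S_2,\dots,\tau^h\mathcal S_h$ form a greedy family. In particular, a two-orthogonal family is greedy after rescaling.*

*Proof.* Let $\mathcal X$ be a term of $\mathcal S_j$, let $\mathcal D$ be the sum of the later terms of $\mathcal S_j$, and let $\mathcal F=\sum_{i>j}\tau^{i-j}\mathcal S_i$. There is $\vartheta<1$ such that every $\mathcal X'$ of rank at most one satisfies
$$2\operatorname{Re}\langle\mathcal D,\mathcal X'-\mathcal X\rangle\le\vartheta\|\mathcal X'-\mathcal X\|^2 .$$
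Indeed, if $\mathcal D\ne0$, let $\vartheta$ be the next singular value divided by $\|\mathcal X\|$. The inequality then says that $\mathcal X$ is a best approximation of $\mathcal X+\mathcal D/\vartheta$, which is the Eckart–Young theorem.

Since $\mathcal F\perp\mathsf T_{\mathcal X}$, inequality (1) now gives
$$\|\mathcal X+\mathcal D+\mathcal F-\mathcal X'\|^2-\|\mathcal D+\mathcal F\|^2\ge(1-\vartheta-O(\tau))\|\mathcal X'-\mathcal X\|^2.\qquad∎$$

## V. Deflation

### A. A criterion for admissibility

The next lemma linearizes an iteration into a product of projections, as is usual for alternating methods (compare [7]).

**Lemma V.1.** *Let $\mathcal A_1,\dots,\mathcal A_k$ be nonzero rank-1 tensors. There are $\eta>0$ and $\rho\in(0,1)$, independent of $R$, with the following property. Suppose that $Z_1<\eta$, that $\|\mathcal X[r,1]-\mathcal A_r\|<\eta$ for $r\le k$, and that either*

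*(a) the family is spanning and $R\ge k$, or*

*(b) the family is independent, $R=k$, and $\mathcal T=\sum_r\mathcal B_r$ with $\mathcal B_r$ of rank one and $\|\mathcal B_r-\mathcal A_r\|<\eta$.*

*Then $Z_l\le\rho Z_{l-1}$ for all $l\ge2$. In case (b), $\mathcal X[r,l]\to\mathcal B_r$.*

*Proof.* Put $W=\sum_r\mathsf T_{\mathcal A_r}$ and $Q=(I-P_{\mathcal A_k})\cdots(I-P_{\mathcal A_1})$. A tensor whose norm is preserved by $Q$ is fixed by every factor, and so is orthogonal to $W$. Thus $\rho_0=\|Q|_W\|_2<1$. Set $\rho=(1+\rho_0)/2$.

Suppose that an iteration starts with $\|\mathcal E\|\le\delta$ and with its first $k$ terms $\mathcal X_r$ within $\delta$ of the $\mathcal A_r$, where $\eta\le\delta$. By (2), the residual after $k$ steps is $Q\mathcal E+o(1)\|\mathcal E\|$ as $\delta\to0$. Further steps do not increase its norm.

In case (a), $\mathcal E\in W$. In case (b), $\mathcal E=\sum_r(\mathcal B_r-\mathcal X_r)$, and by (1) each summand lies in $\mathsf T_{\mathcal A_r}$ up to a relative error $o(1)$. Since the sum of these spaces is direct,
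$$\sum_r\|\mathcal B_r-\mathcal X_r\|=O(\|\mathcal E\|),\qquad\operatorname{dist}(\mathcal E,W)=o(1)\|\mathcal E\|.\tag{4}$$

In both cases, for a small fixed $\delta$, the iteration contracts the residual by the factor $\rho$. Choose $\eta$ with $\eta+2\eta/(1-\rho)\le\delta$. By induction, the first $k$ terms never leave their $\delta$-neighborhoods. The last assertion follows from (4). ∎

**Proposition V.2.** *If a greedy family of $k$ terms is independent, then $k$ is admissible. If it is spanning, then every $R\ge k$ is admissible.*

*Proof.* Let $\mathcal T$ tend to $\mathcal T_0=\sum_r\mathcal A_r$. Best approximations stay bounded, and their limit points are best approximations of the limit. Uniqueness and induction on $r$ therefore give $\mathcal X[r,1]\to\mathcal A_r$ for $r\le k$, and hence $Z_1\to0$.

In the spanning case, Lemma V.1 applies on a ball of $V$ around $\mathcal T_0$. The ball lies in $\mathscr T^{(R)}$, and we take the uniform measure on it.

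In the independent case, the map $(\mathcal B_r)\mapsto\sum_r\mathcal B_r$ is an immersion at $(\mathcal A_r)$. The image of a small neighborhood is a submanifold of $\mathscr T^{(k)}$ of the largest possible dimension. Lemma V.1 applies on it, and we take its normalized volume. ∎

### B. Two-orthogonal families with independent tangent spaces

Latin hypercubes give long two-orthogonal families of coordinate tensors [6]. These are not independent, because the tangent spaces of two coordinate tensors at Hamming distance two intersect. We shall rotate the factors separately inside small cells. Splitting tangent spaces along blocks follows the idea of [11]; here it must also preserve orthogonality.

A *seed* of size $m$ consists of two orthonormal bases $(a_i)$ and $(b_i)$ of $\mathbb R^m$, indexed by $\mathbb Z_m$, and of vectors $c_x\in\mathbb R^m$ indexed by
$$\mathscr C=\{x\in\mathbb Z_m^{N-1}:x_1+\dots+x_{N-1}=0\}.$$
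Its $m^{N-2}$ terms are
$$a_{x_1}\otimes b_{x_2}\otimes e_{x_3}\otimes\cdots\otimes e_{x_{N-1}}\otimes c_x,\qquad x\in\mathscr C .$$
They are pairwise two-orthogonal.

For a seed $s$, let $L_k(s)$ be the sum of the spaces obtained by replacing the $k$th factor of each term by $\mathbb R^m$. Its dimension is at most $m^{N-1}$. The dimension statements below pass to $\mathbb C$ by complexification.

**Lemma V.3.** *Let $m\ge3$ and $m\in\{N-1,N\}$.*

*(i) The terms of a generic seed are independent. If $m=N-1$, they are also spanning in $(\mathbb R^m)^{\otimes N}$.*

*(ii) Generic seeds $s_1,\dots,s_N$ satisfy $L_1(s_1)+\dots+L_N(s_N)=(\mathbb R^m)^{\otimes N}$. If $m=N$, this sum is direct.*

*Proof.* (i) Expand the first $N-1$ modes in the bases of the seed. This splits the space, and each tangent space, over the positions $y\in\mathbb Z_m^{N-1}$. At $y\in\mathscr C$, only the term $y$ contributes, and it contributes $\mathbb R^m$. At $y\notin\mathscr C$, the contributions are the vectors $c_x$ of the $N-1$ neighbors of $y$ in $\mathscr C$. These are generically independent, and form a basis if $m=N-1$.

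(ii) We first work in $(\mathbb R^m)^{\otimes3}$, representing modes $1$, $2$ and $N$. Define
$$G_0=\sum_i a_i\otimes b_i\otimes\mathbb R^m,\quad G_1=\sum_i\mathbb R^m\otimes b'_i\otimes c'_i,\quad G_2=\sum_i a'_i\otimes\mathbb R^m\otimes c_i,$$
$$G_k=\operatorname{span}\{a^k_i\otimes b^k_j\otimes c^k_{ij}:i,j\in\mathbb Z_m\},\qquad3\le k\le m-1,$$
where all the $a$- and $b$-families are orthonormal bases. We claim that generically these $m$ spaces fill $(\mathbb R^m)^{\otimes3}$.

*The first three spaces.* We show that $G_0+G_1+G_2$ can have dimension $3m^2$. For $m=3$ this is done in the Appendix. For $m\ge4$, take $a_i=b_i=e_i$, take bases $a'$ and $b'$ with no zero entry, and put
$$c_0=e_0,\quad c'_0=e_2,\qquad c_i=e_1,\quad c'_i=e_3\quad(i\ne0).$$
Slice along the last mode. In each slice, $G_0$ consists of the diagonal matrices, and at most one of $G_1,G_2$ contributes. That contribution is annihilated, on the left or on the right, by a vector with no zero entry. It therefore contains no nonzero diagonal matrix.

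*The other spaces.* Let $G$ be the sum obtained so far, of codimension at least $m^2$. For $S\subseteq\mathbb Z_m^2$, let $\Pi_S$ project onto $\sum_{(i,j)\in S}a_i^k\otimes b_j^k\otimes\mathbb R^m$. For independent Haar-distributed bases, $\mathbb E\,\Pi_S=|S|m^{-2}I$. Hence
$$\mathbb E\operatorname{rank}(P_{G^\perp}\Pi_S)\ge\mathbb E\operatorname{tr}(P_{G^\perp}\Pi_S)\ge|S| .$$
So, for generic bases, this rank is at least $|S|$ for all $S$.

Rado's theorem [12] states that subspaces have linearly independent representatives whenever any $h$ of them span dimension at least $h$. Applied to the projections of the spaces $a_i^k\otimes b_j^k\otimes\mathbb R^m$ onto $G^\perp$, it provides vectors $c^k_{ij}$ with $\dim(G+G_k)=\dim G+m^2$. This proves the claim.

*Return to order $N$.* Choose $c_x=c'_{x_2}$ in $s_1$, $c_x=c_{x_1}$ in $s_2$, and $c_x=c^k_{x_1x_2}$ in $s_k$ for $3\le k\le m-1$, together with the corresponding bases. Then, for $1\le k\le m-1$, the space $L_k(s_k)$ is $G_k$ tensored with the full spaces of modes $3,\dots,N-1$.

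For each fixed $(x_3,\dots,x_{N-1})$, the space $L_N(s_N)$ contributes $G_0$ with the basis $(b_i)$ reindexed. Generically, the claim holds for all these reindexings at once, so the sum is the whole space. For $m=N$, directness follows by counting dimensions. ∎

**Theorem V.4.** *Over $\mathbb R$ and over $\mathbb C$, the integer $R\geq1$ is admissible in each of the following cases:*

*(a) $R\le N^{N-2}\prod_{k=2}^N\lfloor I_k/N\rfloor$;*

*(b) $N\ge4$, all dimensions equal a multiple $n$ of $N-1$, and $R\ge n^{N-1}/(N-1)$;*

*(c) $R\ge I_2\cdots I_N$.*

*Proof.* Take $m=N$ in (a) and $m=N-1$ in (b). Split mode $k$ into $p_k=\lfloor I_k/m\rfloor$ blocks of size $m$, numbered from zero, and a leftover block. A *cell* is a product of one block from each mode. A cell $(j_1,\dots,j_N)$ made of full blocks is *occupied* if
$$j_1\equiv j_2+\dots+j_N\pmod{p_1}.$$
There are $p_2\cdots p_N$ occupied cells, and any two differ in at least two modes.

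Place a separate generic seed in each occupied cell. The resulting family is two-orthogonal. By Lemma IV.2, it is greedy after rescaling, and so is each of its subfamilies.

Every tangent space is the direct sum of its intersections with the cells, so we can examine the cells separately.

- An occupied cell meets only the tangent spaces of its own seed. Lemma V.3(i) applies.
- An unoccupied full cell receives, for each $k$, at most one space $L_k(s_k)$. The seeds $s_k$ are distinct. For equal dimensions, all $N$ of them are present. Lemma V.3(ii) applies.
- A cell involving a leftover block receives contributions from at most one seed, along one mode.

In the last two cases, the contributions of the terms of a single seed are mutually orthogonal, by two-orthogonality. Thus the family is independent in (a) and spanning in (b), and Proposition V.2 applies.

For (c), take the coordinate tensors with $i_1\equiv i_2+\dots+i_N\pmod{I_1}$. They are two-orthogonal, and their mode-1 tangent directions already span $V$. ∎

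### C. Three-way tensors above the generic rank

The generic complex rank of $n\times n\times n$ tensors is $n^2/3+O(n)$ [13]. We now make the preceding family spanning by adding only $O(n)$ terms.

**Theorem V.5.** *For $n\times n\times n$ tensors, every $R\geq 1$ outside the interval $(n^2/3-2n,\;n^2/3+10n)$ is admissible.*

*Proof.* The lower range follows from Theorem V.4(a). For $n\le15$, the upper range follows from Theorem V.4(c). Otherwise write $n=3p+g$ with $g\in\{2,3,4\}$ and $p\ge4$. In each mode, call the first $3p$ coordinates *old* and the others *new*.

*Step 1: the core.* On the old coordinates, take the family of Theorem V.4(a). Any two block indices determine one occupied cell, and we write $(I,J)$ for the occupied cell $(I,J,K)$. After reindexing, its terms are $a_i\otimes b_i\otimes c_i$, $i\in\mathbb Z_3$, and $(c_i)$ is a basis with dual basis $(c_i^*)$.

Let $\mathcal H$ be supported on the old coordinates and orthogonal to the tangent spaces of the core. Then $\mathcal H$ vanishes on the unoccupied cells. In an occupied cell, its only possibly nonzero coordinates are the six numbers
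$$h_{ij}=\mathcal H(a_i,b_j,c_k),\qquad\{i,j,k\}=\mathbb Z_3 .\tag{5}$$

*Step 2: further stages.* For each mode and each new coordinate, we add a stage formed by that coordinate vector and an invertible matrix on the old coordinates of the other two modes.

With one exception, the matrix for the $d$th new coordinate, $0\le d<g$, is supported on the cyclic block diagonal of offset $d$. In terms of the corresponding occupied cells, its blocks are
$$\sum_j\sigma_jb_{j-1}c_j^{*\mathsf T},\qquad\sum_j\sigma_ja_{j-1}c_j^{*\mathsf T},\qquad\sum_j\sigma_ja_{j-1}b_j^{\mathsf T}$$
for modes $1$, $2$ and $3$ respectively. We take the $3p$ positive weights of each matrix widely separated. Its singular values are then distinct, and each of its singular terms lies in one block.

The exception is the last new coordinate of mode 3. Call the cell $(I,J)$ *marked* if $J-I\in\{0,\dots,g-2\}$ modulo $p$. In particular, diagonal cells are marked. Put
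$$O^{IJ}=\begin{cases}a_1b_0^{\mathsf T}+2a_2b_1^{\mathsf T}+3a_0b_2^{\mathsf T}&\text{if }(I,J)\text{ is marked},\\ \sum_{i\ne j}a_ib_j^{\mathsf T}&\text{otherwise}.\end{cases}$$
These blocks are invertible. The exceptional matrix $M(t)$ has blocks $\epsilon^IO^{II}$ on the diagonal, $t\epsilon^IO^{IJ}$ for $I<J$, and zero for $I>J$. For $0<\epsilon<1/3$ and small $t$, its singular values are distinct and nonzero. We place this stage after the other matrix stages.

Finally, add the $g^2$ tensors $e_i\otimes e_j\otimes e_{i+j}$ on the new coordinates, indexed by $\mathbb Z_g$.

A stage $e\otimes M$ is orthogonal to the tangent space at $x\otimes y\otimes z$ whenever $e\perp x$ and $M\perp y\otimes z$. By construction, this holds for every matrix stage and every term of an earlier stage, with the modes permuted as needed. The final coordinate tensors are two-orthogonal to all other terms. Lemma IV.2 therefore gives a greedy family of length
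$$3p^2+9gp+g^2\le n^2/3+10n .$$

*Step 3: the remaining equations.* Let $\mathcal H$ be orthogonal to all the tangent spaces. Since the matrices of Step 2 are invertible, every entry of $\mathcal H$ with both an old and a new index vanishes. The final terms dispose of the entries with three new indices.

Only the unknowns (5) remain, and $h_{j-1,j}=0$ in every marked cell. They also satisfy
$$\mathcal H(u_\alpha(t),v_\alpha(t),\cdot)=0\tag{6}$$
for the singular vector pairs of $M(t)$.

At $t=0$, for $\alpha=(I,i)$, these vectors are $u_\alpha=a_i$ and $v_\alpha=b_{i-1}$ from the cell $(I,I)$. The singular value is $\sigma_\alpha=\epsilon^I\omega_\alpha$ with $\omega_\alpha\in\{1,2,3\}$. Put $m_{\alpha\gamma}=u_\alpha^{\mathsf T}M'(0)v_\gamma$. First-order perturbation of $MM^{\mathsf T}$ and $M^{\mathsf T}M$ gives
$$\dot u_\alpha=\sum_{\gamma\ne\alpha}\frac{\sigma_\alpha m_{\gamma\alpha}+\sigma_\gamma m_{\alpha\gamma}}{\sigma_\alpha^2-\sigma_\gamma^2}u_\gamma,\qquad
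\dot v_\alpha=\sum_{\gamma\ne\alpha}\frac{\sigma_\alpha m_{\alpha\gamma}+\sigma_\gamma m_{\gamma\alpha}}{\sigma_\alpha^2-\sigma_\gamma^2}v_\gamma .$$
As $\epsilon\to0$, we have $\dot u_\alpha\to0$, while block $J$ of $\dot v_\alpha$ tends to
$$w_\alpha^J=\omega_\alpha^{-1}(O^{IJ})^{\mathsf T}u_\alpha\quad(J>I),\qquad w_\alpha^J=-(O^{JJ})^{-1}O^{JI}v_\alpha\quad(J<I).$$

Split (6) along the blocks of mode 3. Each block corresponds to one occupied cell $(I,J)$. For $J\ne I$, the equation vanishes identically at $t=0$, and we divide it by $t$. Letting $t\to0$ and then $\epsilon\to0$ gives a linear system that decouples over the cells.

*Step 4: the limiting system has only the zero solution.* In a diagonal cell it gives $h_{i,i-1}=0$, so all six unknowns vanish.

In another cell $(I,J)$ it reads $\mathcal H(u_\alpha,w_\alpha^J,\cdot)=0$ for $\alpha=(I,i)$. By genericity, it is enough to test one choice of bases. Give this cell the same basis $(a_i)$ as the cell $(I,I)$. The equations become
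$$\langle w_\alpha^J,b_j\rangle\, h_{ij}=0\qquad(i\neq j).$$
If $J>I$, the coefficient is $a_i^{\mathsf T}O^{IJ}b_j/\omega_\alpha$, which is nonzero for every unknown not already eliminated. If $J<I$, the vectors $w_\alpha^J$ are nonzero and do not depend on the seed in $(I,J)$. A generic basis $(b_j)$ then makes all coefficients nonzero.

Thus the limiting system is injective for generic seeds. Fix such seeds, then a small $\epsilon$, and then a small $t\neq0$. Injectivity persists, so $\mathcal H=0$. The family is spanning, and Proposition V.2 concludes the proof. ∎

### D. Arbitrary absolutely continuous measures

The measures above are concentrated near specially constructed tensors. If $R$ may grow, no construction is needed.

**Theorem V.6.** *For almost every $\mathcal T\in V$, there are $R_0$ and $\rho<1$ such that $Z_l\le\rho Z_{l-1}$ for all $R\ge R_0$ and $l\ge2$. Hence, under any absolutely continuous probability measure on $V$, the probability of linear convergence to an exact decomposition tends to one as $R\to\infty$.*

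*Proof.* Let $\Phi_k$ be the polynomial map sending $k$ tuples of factor vectors to the sum of their tensor products. By Sard's theorem, the critical values of all the $\Phi_k$ form a null set. Take $\mathcal T\neq0$ outside this set.

Continue the first iteration indefinitely, producing $\mathcal X_1,\mathcal X_2,\dots$. Each step does at least as well as removing the largest entry of the residual. It therefore multiplies the squared residual norm by at most $1-1/\dim V$, and so $\mathcal T=\sum_{r\ge1}\mathcal X_r$.

Since $V$ has finite dimension, $\mathcal T=\sum_{r\le k}c_r\mathcal X_r$ for some $k$, with $\mathcal X_1,\dots,\mathcal X_k$ nonzero. Absorb each $c_r$ into the first factor. At the resulting preimage of $\mathcal T$, the differential of $\Phi_k$ is surjective, and its range lies in $\sum_{r\le k}\mathsf T_{\mathcal X_r}$. So $\mathcal X_1,\dots,\mathcal X_k$ is spanning.

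Apply Lemma V.1(a) to this family. For every $R\geq k$ we have $\mathcal X[r,1]=\mathcal X_r$, and for large $R$ we have $Z_1<\eta$. ∎

## VI. Tensors with Random Factors

In this section $\mathbb K=\mathbb R$, all dimensions equal $n$, and $n\to\infty$ with $N$ fixed. Let
$$\mathcal T=\sum_{r=1}^R\mathcal A_r,\qquad\mathcal A_r=\lambda_r\,a_r^1\otimes\cdots\otimes a_r^N,\qquad1\le\lambda_r\le2,$$
where the $a_r^k$ are independent and uniform on the unit sphere. Put $\theta=6/5$ if $N=3$, and $\theta=N/2$ otherwise. With $\ell=\log n$, define
$$\bar R=n^\theta\ell^{-N-3},\qquad q=\lfloor n^{2\theta/N}\ell^{-2}\rfloor,\qquad\nu=\bar R/q,\qquad\kappa=\bar Rq^{-N/2}=O(\ell^{-3}).$$
We assume $R\le\bar R$.

We measure errors in the norm $|v|_q=\max_{|J|\le q}\|v_J\|$ on $\mathbb R^R$. All entries of $v$ except the $q$ largest have modulus at most $|v|_q/\sqrt q$, so they contribute at most $\kappa|v|_q^N$ to $\sum_s|v_s|^N$. In particular,
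$$\|v\|\le C\sqrt\nu\,|v|_q,\qquad\Big(\sum_s|v_s|^N\Big)^{1/N}\le2|v|_q .\tag{7}$$

The order in which deflation finds the terms depends on the data, so our estimates must hold for all orders. Restricted isometry bounds play a role similar to the one that norm bounds on factor matrices play in [9].

Let $A^k$ have columns $a_r^k$, and let $\Lambda=\operatorname{diag}(\lambda_r)$. Let $M^k$ have zero diagonal and off-diagonal entries $\prod_{i\ne k}\langle a_s^i,a_r^i\rangle$. Write $\tilde M^k$ for either its upper or its lower triangular part. A subscript $J$ selects columns.

**Lemma VI.1.** *With probability $1-o(1)$, the following hold uniformly over all orderings of the terms, all weights, all $k$ and all $|J|\le q$:*

*(P1) $|\langle a_s^k,a_r^k\rangle|\le q^{-1/2}$ for $s\ne r$;*

*(P2) $\|A^k_J\|_2\le1+o(1)$;*

*(P3) $\sqrt\nu\,\|\tilde M^k\|_2=o(1)$;*

*(P4) $\|A^k\Lambda\tilde M^k_J\|=o(1)$.*

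*Proof.* Spherical concentration bounds all the inner products by $C\sqrt{\ell/n}$, except with probability $n^{-2N}$. This gives (P1). The restricted isometry estimate $\|A^k_J\|_2\le1+C\sqrt{q\ell/n}$ [14, Thm. 5.65] gives (P2).

By [14, Thm. 5.62], the off-diagonal part $M$ of the Gram matrix of $R$ independent unit vectors in $\mathbb R^D$, $D\ge R$, each with second moment matrix $I/D$, satisfies
$$\mathbb E\|M\|_2\le C\Big(\log R\cdot\mathbb E\max_r\sum_sM_{sr}^2\Big)^{1/2}.$$
Markov's inequality gives $\|M^k\|_2\le\ell\sqrt{\bar R}\,q^{-(N-1)/2}$ with probability $1-o(1)$. For any ordering, dyadic splitting writes $\tilde M^k$ as a sum of $O(\ell)$ matrices, each a direct sum of submatrices of $M^k$. Hence $\sqrt\nu\|\tilde M^k\|_2\le C\ell^2\kappa$, which is (P3).

For (P4), convexity allows us to assume $\lambda_r\in\{1,2\}$. Condition on $M^k$, which is independent of $A^k$. The quantity in (P4) has mean at most $2\|M^k_J\|$, and
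$$\|M^k_J\|^2\le Cq\bar R(\ell/n)^{N-1}=o(1).$$
As a function of $A^k$, it has Lipschitz constant $2\|\tilde M^k\|_2$. On a product of spheres, a $b$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-nt^2/Cb^2)$ [15].

There are at most $\exp(C\bar R\ell)$ choices of ordering, weights and $J$. A union bound therefore limits all deviations to
$$C\|\tilde M^k\|_2\sqrt{\bar R\ell/n}\le C\sqrt\nu\,\|\tilde M^k\|_2=o(1).\qquad∎$$

From now on we assume (P1)–(P4). Suppose that $\mathcal X_s$ has rank one and $d_s=\|\mathcal X_s-\mathcal A_s\|\le1/4$. By (3) and telescoping, $\mathcal A_s-\mathcal X_s$ is a sum of $N$ tensors $\bigotimes_iy_s^i$, of which the $j$th satisfies
$$\|y_s^j\|\le4d_s,\qquad\|y_s^i-a_s^i\|\le2d_s\quad(i\ne j).\tag{8}$$

The next lemma shows that each step finds a missing term.

**Lemma VI.2.** *Let $U\neq\emptyset$ and $|d|_q\le\epsilon\le1/4$, and let*
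$$\mathcal Y=\sum_{s\in U}\mathcal A_s+\sum_{s\notin U}(\mathcal A_s-\mathcal X_s).$$
*Then $\|\phi(\mathcal Y)-\mathcal A_t\|\le C\sqrt\epsilon+o(1)$ for some $t\in U$.*

*Proof.* By (7), (8), (P2) and Hölder's inequality, the second sum has inner product $O(\epsilon)$ with every unit rank-1 tensor.

Write $\phi(\mathcal Y)=\langle\mathcal Y,\mathcal U\rangle\,\mathcal U$, where $\mathcal U=\bigotimes_i u^i$ has unit factors. For $s\in U$, put $w_s=\prod_i|\langle a_s^i,u^i\rangle|^{1/N}$, and let $t$ maximize $w_s$. The arithmetic–geometric mean inequality and (P2) give $|w|_q\le1+o(1)$.

Let $\lambda=\max_{s\in U}\lambda_s$. Comparing $\mathcal U$ with the direction of a term of weight $\lambda$, and using (P1), we obtain
$$\lambda-2\kappa-C\epsilon\le|\langle\mathcal Y,\mathcal U\rangle|\le\lambda\sum_{s\in U}w_s^N+C\epsilon\le\lambda w_t^{N-2}+C\epsilon+o(1).$$
Thus $w_t\ge1-C\epsilon-o(1)$, and
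$$\sum_{s\in U\setminus\{t\}}w_s^N\le|w|_q^2-w_t^2+o(1)\le C\epsilon+o(1).$$
It follows that $\langle\mathcal Y,\mathcal U\rangle=\langle\mathcal A_t,\mathcal U\rangle+O(\epsilon)+o(1)$. Finally,
$$\|\mathcal A_t-\langle\mathcal A_t,\mathcal U\rangle\mathcal U\|^2=\lambda_t^2(1-w_t^{2N})\le C\epsilon+o(1).\qquad∎$$

We must also show that errors do not accumulate.

**Lemma VI.3.** *Let $\mathcal X'_r$ have rank one, and put $f_r=\|\mathcal X'_r-\mathcal A_r\|$ and $P_r=P_{\mathcal X'_r}$. If $|d|_q,|f|_q\le\epsilon\le1/4$, then*
$$\Big|\Big(\big\|P_r\textstyle\sum_{s>r}(\mathcal A_s-\mathcal X_s)\big\|\Big)_r\Big|_q\le(C\epsilon+o(1))|d|_q,\tag{9}$$
$$\Big|\Big(\big\|P_r\textstyle\sum_{s>r}\mathcal A_s\big\|\Big)_r\Big|_q\le C\epsilon^2+o(1).\tag{10}$$
*The same bounds hold with $s<r$.*

*Proof.* By (3), $\mathcal X'_r$ is proportional to $\bigotimes_i z_r^i$, where $\|z_r^i\|\ge1$ and $\|z_r^i-a_r^i\|\le2f_r$. For any $\mathcal D$, the norm $\|P_r\mathcal D\|$ is at most the sum over $k$ of the norms of the contractions of $\mathcal D$ with all $z_r^i$, $i\ne k$.

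Fix a set $J$ with $|J|\le q$, a mode $k$, and a summand $j$ in (8). For $r\in J$, put $\Gamma^i_{sr}=\langle y_s^i,z_r^i\rangle$ if $s>r$, and $\Gamma^i_{sr}=0$ otherwise. Define $\Gamma_0^i$ in the same way from $\langle a_s^i,a_r^i\rangle$. Let $G$ be the entrywise product of the $\Gamma^i$ for $i\ne k$, and let $Y$ have columns $y_s^k$. It suffices to bound $\|YG\|$.

Call $s$ *heavy* if $d_s>q^{-1/2}$, or if $|\langle a_s^i,z_r^i-a_r^i\rangle|>q^{-1/2}$ for some $i$ and some $r\in J$. Call it *light* otherwise. A vector $v$ with $|v|_q\le1$ has at most $q|v|_q^2$ entries of modulus above $q^{-1/2}$. By (P2), the number of heavy indices is thus at most $q+Cq\sum_{r\in J}f_r^2\le Cq$.

Hence $A^i$ has operator norm $O(1)$ on its heavy columns, and $O(\sqrt\nu)$ in total. The matrix $(z_r^i)_{r\in J}$ has operator norm $O(1)$. Put $\epsilon'=\epsilon+q^{-1/2}$. From (P1), (7), (8) and the identity
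$$\langle y_s^i,z_r^i\rangle-\langle a_s^i,a_r^i\rangle=\langle y_s^i-a_s^i,z_r^i\rangle+\langle a_s^i,z_r^i-a_r^i\rangle$$
we get the following bounds.

| Quantity | Heavy rows | Light rows |
|---|---|---|
| Entries of $\Gamma^i$ and $\Gamma_0^i$, $i\ne j$ | $C\epsilon'$ | $Cq^{-1/2}$ |
| $\lVert\Gamma^i-\Gamma^i_0\rVert$, $i\ne j$ | $C\epsilon$ | $C\sqrt\nu$ |
| $\lVert\Gamma^j\rVert$ | $C\lvert d\rvert_q$ | $C\sqrt\nu\,\lvert d\rvert_q$ |

Note that $G$ has $N-1\ge2$ factors, and that $\nu q^{-(N-2)/2}=\kappa$.

*Case $j\ne k$.* The heavy and light parts of $G$ have Frobenius norms at most $C\epsilon'|d|_q$ and $C\kappa\nu^{-1/2}|d|_q$. The corresponding parts of $Y$ have operator norms at most $C$ and $C\sqrt\nu$. So $\|YG\|\le C(\epsilon'+\kappa)|d|_q$.

*Case $j=k$.* Telescoping gives $G=\tilde M^k_J+G'$. The heavy and light parts of $G'$ have Frobenius norms at most $C\epsilon\epsilon'$ and $C\kappa\nu^{-1/2}$. The matrix $Y$ has Frobenius norm at most $C|d|_q$ on its heavy columns, and at most $C\sqrt\nu|d|_q$ in total. By (P3), $\|YG\|\le(C\epsilon\epsilon'+o(1))|d|_q$. This proves (9).

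For (10), take $y_s^i=a_s^i$ for $i\ne k$, and $Y=A^k\Lambda$. The decomposition $G=\tilde M^k_J+G'$ holds with the same bounds. Then (P4) gives $\|YG\|\le o(1)+C\epsilon\epsilon'+C\kappa$.

Reversing the ordering gives the case $s<r$. ∎

**Theorem VI.4.** *Let $R\le n^\theta/(\log n)^{N+3}$. With probability $1-o(1)$, for all weights in $[1,2]$, the terms can be numbered so that*
$$\|\mathcal X[r,l]-\mathcal A_r\|\le2^{-l}\qquad\text{for all }r\le R\text{ and }l\ge1 .$$

*Proof.* Fix a small $\epsilon>0$ depending only on $N$, and let $n$ be large. If $\mathcal X'_r=\phi(\mathcal Y_r)$, then $P_r(\mathcal Y_r-\mathcal X'_r)=0$. When $f_r=\|\mathcal X'_r-\mathcal A_r\|$ is small, inequality (1) therefore gives
$$f_r\le2\|P_r(\mathcal Y_r-\mathcal A_r)\|.\tag{11}$$

*First iteration.* Suppose that the first $t-1$ outputs have been matched with distinct terms, numbered $1,\dots,t-1$, and that their errors have $|\cdot|_q$-norm at most $\epsilon$. Lemma VI.2 matches the next output with an unused term, which we number $t$.

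Let $\mathcal X'_r=\mathcal X[r,1]$ for $r\le t$, and $\mathcal X'_r=\mathcal A_r$ for $r>t$. Then $|f|_q\le C\sqrt\epsilon$. For $r\le t$,
$$\mathcal Y_r-\mathcal A_r=\sum_{s<r}(\mathcal A_s-\mathcal X'_s)+\sum_{s>r}\mathcal A_s .$$
Now (9)–(11) give $|f|_q\le C|f|_q^2+o(1)$. As $|f|_q\le C\sqrt\epsilon$ is small, this forces $|f|_q=o(1)\le\epsilon$. The induction continues up to $t=R$.

*Later iterations.* Let $\mathcal X_s$ be the outputs of the preceding iteration, with errors $d$ satisfying $|d|_q\le\epsilon$. Suppose that the first $t-1$ new errors have $|\cdot|_q$-norm at most $|d|_q/2$. Define $\mathcal X'_r$ as before from the current iteration. Lemma VI.2 with $U=\{t\}$ again gives $|f|_q\le C\sqrt\epsilon$. This time, for $r\le t$,
$$\mathcal Y_r-\mathcal A_r=\sum_{s<r}(\mathcal A_s-\mathcal X'_s)+\sum_{s>r}(\mathcal A_s-\mathcal X_s).$$
By (9) and (11),
$$|f|_q\le(C\sqrt\epsilon+o(1))(|f|_q+|d|_q),$$
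so $|f|_q\le|d|_q/2$. Every iteration thus halves the error. ∎

The theorem covers independent standard Gaussian factors. Their directions are uniform, and with high probability a common rescaling puts all the weights in $[1,2]$.

## VII. Conclusion

We have proved the convergence conjecture of [1], with probability one and a uniform linear rate, for cubical tensors of every order and asymptotically all ranks below the generic rank. We have also shown that DCPD decomposes almost every tensor when given enough terms, and that it recovers random overcomplete decompositions from its own initialization.

The conjecture remains open for the ranks not covered by Theorems V.4 and V.5. For $n\times n\times n$ tensors, these lie in an interval of length $12n$ around the generic rank. We do not claim that the exponents in Theorem VI.4 are optimal.

## Appendix: The Case $m=3$ of Lemma V.3

Let $g_i=\frac23(1,1,1)^{\mathsf T}-e_i$ for $i\in\mathbb Z_3$. This is an orthonormal basis. Take
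$$a_i=b_i=c_i=e_i,\qquad a'_i=b'_i=g_i,\qquad c'_i=e_i+e_{i+1}.$$
A tensor orthogonal to $G_0+G_1+G_2$ has slices $H_0,H_1,H_2$ satisfying
$$\operatorname{diag}H_i=0,\qquad g_i^{\mathsf T}H_i=0,\qquad(H_i+H_{i+1})g_i=0 .$$
These equations are invariant under the simultaneous cyclic shift of all indices. If they have a nonzero solution, they therefore have a nonzero complex solution with $H_{i+1}=\zeta SH_iS^{-1}$, where $Se_i=e_{i+1}$ and $\zeta^3=1$. The first two conditions give
$$H_0=\begin{bmatrix}0&2y&2z\\x&0&z\\-x&y&0\end{bmatrix}.$$
The third becomes $H_0g_0+\zeta SH_0g_2=0$, that is,
$$\begin{bmatrix}-2\zeta&4+2\zeta&4\\-1&4\zeta&2-2\zeta\\1+2\zeta&2&-\zeta\end{bmatrix}\begin{bmatrix}x\\y\\z\end{bmatrix}=0 .$$
The determinant is $-54\zeta^2\ne0$. Hence all the slices vanish, and $G_0+G_1+G_2$ has dimension $27$.
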